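# A Short Proof of Consistency for Kernel Bayes' Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the consistency theorem of Fukumizu, Song and Gretton for the kernel Bayes' rule. The assumptions are theirs: bounded kernels, an i.i.d. training sample, an $n^{\alpha}$-consistent estimate of the prior kernel mean ($0<\alpha\le 1/2$), and range conditions on the density ratio and the posterior expectation. One inner product shows that the weights of the rule are close to the true importance weights, and one operator identity then bounds the posterior error. The original rate $n^{-8\alpha/27}$ follows for the original regularization constants. Under the same assumptions, a smaller second constant gives $n^{-4\alpha/9}$. The estimator is taken in its original operator form, whose Gram matrix formula requires a known correction by a factor $n$.

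## 1 Introduction

A probability distribution can be represented by its *kernel mean*, the expectation of a feature map with values in a reproducing kernel Hilbert space (RKHS). Operations on distributions then become linear algebra on samples. The kernel Bayes' rule (KBR) of Fukumizu, Song and Gretton [2] treats in this way the posterior

$$q(x|y)\propto p(y|x)\pi(x),$$

where the likelihood $p(y|x)$ is known through a training sample of size $n$, and the prior $\pi$ through an estimate of its kernel mean. The main theorem of that work [2, Theorem 5] concerns posterior expectations. If the prior mean is estimated at rate $n^{-\alpha}$ and two range conditions hold, these are estimated at rate $n^{-8\alpha/27}$.

We prove this theorem in two short steps. First, we compare the KBR weights with the importance weights *at the sample points*. Every weighted average of a bounded function is then controlled at once, including the covariance operators. Second, we substitute the true posterior expectation into the linear equation that defines the estimator, and read off the error. The tools are the Cauchy–Schwarz inequality, the variance of a sample mean, and three scalar bounds on the eigenvalues of a finite rank operator.

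The existing proof, given in full in [3, Sec. 6], rests on two separate rate theorems, one for propagating the prior and one for conditioning. Each introduces a regularized population quantity and bounds an estimation error and an approximation error, the latter by spectral analysis of the population operator. The present proof needs neither intermediate quantity, nor any expansion in population eigenfunctions. It also loses less. Both proofs estimate the covariance operators to order $\eta=n^{-2\alpha/3}$, but the resulting posterior error is $\eta^{4/9}$ in [3] and, after tuning, $\eta^{2/3}$ here.

The closest later work is that of Xu et al. [10]. They observe that the KBR weights are values of the least-squares density ratio estimator of [6], and we adopt this view. Their analysis concerns a modified rule with truncated weights, and bounds the error of the ratio in supremum norm. Under the present assumptions that bound is $n^{-\alpha/3}$, which is too weak to give the theorem through our second step. Other regression estimators with estimated ratios are studied in [7, 8]. The two devices we use are also known in other settings. Comparing weights with their population target in empirical mean square appears in the analysis of balancing weights [4]. Testing a regularized equation against its own error, and the $\eta^{2/3}$ bound, belong to the theory of Tikhonov regularization; see [1], and [9] for perturbed operators. Our contribution is to combine them into a direct proof for the original KBR. No result of these papers is assumed.

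## 2 Kernel Bayes' rule and its consistency

### 2.1 Kernel means and covariance operators

As in [2], $k_{\mathcal X}$ and $k_{\mathcal Y}$ are bounded measurable positive definite kernels on $\mathcal X$ and $\mathcal Y$, with separable RKHSs $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$. We write $\phi(x)=k_{\mathcal X}(\cdot,x)$ and $\psi(y)=k_{\mathcal Y}(\cdot,y)$. By the reproducing property, the supremum norm on either space is at most a constant times the RKHS norm. The tensor $a\otimes b$ is the operator $v\mapsto\langle b,v\rangle a$. For an operator $A$, the range is $\mathcal R(A)$ and the operator norm is $\|A\|$.

Let $(X,Y)$ have law $P$ with p.d.f. $p(y|x)p_X(x)$, and let $(Z,W)$ have law $Q$ with p.d.f. $p(y|x)\pi(x)$, so that $Z$ follows the prior $\Pi$. Put

$$m_\Pi=E[\phi(Z)],\qquad C_{XX}=E[\phi(X)\otimes\phi(X)],\qquad C_{WW}=E[\psi(W)\otimes\psi(W)].$$

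Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with law $P$. If $F$ is a bounded measurable map from $\mathcal X\times\mathcal Y$ to a separable Hilbert space, then

$$\Big\|\frac1n\sum_{i=1}^nF(X_i,Y_i)-E[F(X,Y)]\Big\|=O_p(n^{-1/2}),\tag{1}$$

since the expected square of the left side is at most $\sup\|F\|^2/n$. Applied in the space of Hilbert–Schmidt operators, Eq. (1) shows that $\widehat C_{XX}=\frac1n\sum_i\phi(X_i)\otimes\phi(X_i)$ satisfies $\|\widehat C_{XX}-C_{XX}\|=O_p(n^{-1/2})$.

### 2.2 The KBR estimator

Let $\widehat m_\Pi\in\mathcal H_{\mathcal X}$ be an estimator of $m_\Pi$, which may depend on the training sample, and let $\varepsilon_n,\delta_n>0$ be regularization constants. Define

$$\widehat r=(\widehat C_{XX}+\varepsilon_nI)^{-1}\widehat m_\Pi,\qquad \widehat\mu_i=\frac1n\,\widehat r(X_i).\tag{2}$$

The weights $\widehat\mu_i$ may be negative. In [2], the covariance operators under $Q$ are estimated by $\widehat C_{(YX)X}\widehat r$ and $\widehat C_{(YY)X}\widehat r$, which written out are

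$$\widehat C_{ZW}=\sum_i\widehat\mu_i\,\phi(X_i)\otimes\psi(Y_i),\qquad \widehat C_{WW}=\sum_i\widehat\mu_i\,\psi(Y_i)\otimes\psi(Y_i).$$

The posterior kernel mean is then estimated by [2, Eq. (10)],

$$\widehat m_{Q_{\mathcal X}|y}=\widehat C_{ZW}\big(\widehat C_{WW}^2+\delta_nI\big)^{-1}\widehat C_{WW}\psi(y).$$

For $f\in\mathcal H_{\mathcal X}$, taking adjoints gives $\langle f,\widehat m_{Q_{\mathcal X}|y}\rangle=\widehat g(y)$, where

$$\widehat g=\big(\widehat C_{WW}^2+\delta_nI\big)^{-1}\widehat C_{WW}\,\widehat b,\qquad \widehat b=\sum_i\widehat\mu_if(X_i)\psi(Y_i).\tag{3}$$

This is the KBR estimator of $E[f(Z)|W=y]$. Eq. (3) makes sense for any real function $f$.

For the matrix form, let $G_X$ and $G_Y$ be the Gram matrices of the sample, and let $\Lambda=\mathrm{Diag}(\widehat\mu)$. Let $\widehat{\mathbf m}_\Pi$, $\mathbf f_X$ and $\mathbf k_Y(y)$ be the vectors with entries $\widehat m_\Pi(X_i)$, $f(X_i)$ and $k_{\mathcal Y}(Y_i,y)$. The following formulas are known [2, 5], and are verified in Sec. 3.3.

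**Proposition 1.** *We have $\widehat\mu=(G_X+n\varepsilon_nI_n)^{-1}\widehat{\mathbf m}_\Pi$ and*

$$\widehat g(y)=\mathbf f_X^TR_{X|Y}\mathbf k_Y(y),\qquad R_{X|Y}=\Lambda G_Y\big((\Lambda G_Y)^2+\delta_nI_n\big)^{-1}\Lambda .$$

The formula for $\widehat\mu$ printed in [2, Eq. (9) and Fig. 1] has an extra factor $n$, which disagrees with the operator definition in the same paper. It was corrected by Johno, Nakamoto and Saigo [5]. The Appendix shows that the consistency theorem would be false if the factor were kept.

### 2.3 Consistency rates

The assumptions are those of [2, Theorem 5].

- **(A1)** $\|\widehat m_\Pi-m_\Pi\|=O_p(n^{-\alpha})$ for some $0<\alpha\le1/2$.
- **(A2)** $\pi/p_X\in\mathcal R(C_{XX}^{1/2})$. That is, $\pi=r\,p_X$, where $r=C_{XX}^{1/2}u$ for some $u\in\mathcal H_{\mathcal X}$.
- **(A3)** $E[f(Z)|W=\cdot]\in\mathcal R(C_{WW}^2)$. That is, $E[f(Z)|W=y]=g(y)$, where $g=C_{WW}^2h$ for some $h\in\mathcal H_{\mathcal Y}$.

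Pointwise values of the conditional expectation always refer to the version $g$ in (A3).

**Theorem 2.** *In the setting of Secs. 2.1 and 2.2, let $f\in\mathcal H_{\mathcal X}$, or more generally let $f$ be bounded and measurable. Assume (A1)–(A3). For $\varepsilon_n=n^{-2\alpha/3}$ and any constants $0<\delta_n\le1$,*

$$\sup_{y\in\mathcal Y}\Big|\mathbf f_X^TR_{X|Y}\mathbf k_Y(y)-E[f(Z)|W=y]\Big|=O_p\big(\delta_n+n^{-2\alpha/3}\delta_n^{-1/2}\big).\tag{4}$$

*In particular, the error is*

*(i) $O_p(n^{-8\alpha/27})$ for $\delta_n=n^{-8\alpha/27}$;*

*(ii) $O_p(n^{-4\alpha/9})$ for $\delta_n=n^{-4\alpha/9}$.*

Part (i) contains Theorem 5 of [2]. For $\alpha=1/2$, part (ii) improves $n^{-4/27}$ to $n^{-2/9}$; we do not claim that the latter is optimal. The change of $\delta_n$ is necessary for this improvement, since with the original constants the rate in (i) is attained wherever $h(y)\ne0$.

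**Proposition 3.** *Under the assumptions of Theorem 2, let $\delta_n=n^{-8\alpha/27}$, and choose $h$ in (A3) orthogonal to the null space of $C_{WW}$. Then $n^{8\alpha/27}(\widehat g-g)\to-h$ in $\mathcal H_{\mathcal Y}$, in probability.*

## 3 Proofs

We write $\varepsilon=\varepsilon_n=n^{-2\alpha/3}$ and $\delta=\delta_n$.

### 3.1 Convergence of the weighted sample

**Lemma 4.** *Assume (A1) and (A2). For any bounded measurable map $F$ from $\mathcal X\times\mathcal Y$ to a separable Hilbert space,*

$$\Big\|\sum_i\widehat\mu_iF(X_i,Y_i)-E[F(Z,W)]\Big\|=O_p(\varepsilon).$$

*Proof.* Since $\pi=rp_X$, we have $E[F(Z,W)]=E[r(X)F(X,Y)]$, and in particular $m_\Pi=C_{XX}r$. Put $\Delta=\|\widehat C_{XX}-C_{XX}\|$ and $\xi=\widehat m_\Pi-\widehat C_{XX}r$. Then

$$\|\xi\|\le\|\widehat m_\Pi-m_\Pi\|+\Delta\|r\|=O_p(n^{-\alpha}).$$

By Eq. (2), the error $d=\widehat r-r$ satisfies $(\widehat C_{XX}+\varepsilon I)d=\xi-\varepsilon r$. Take the inner product with $d$, and use $r=C_{XX}^{1/2}u$:

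$$D^2:=\frac1n\sum_id(X_i)^2+\varepsilon\|d\|^2=\langle\xi,d\rangle-\varepsilon\langle u,C_{XX}^{1/2}d\rangle.\tag{5}$$

From the definition of $D\ge 0$,

$$\|d\|^2\le D^2/\varepsilon,\qquad \|C_{XX}^{1/2}d\|^2\le\langle d,\widehat C_{XX}d\rangle+\Delta\|d\|^2\le(1+\Delta/\varepsilon)D^2.$$

The Cauchy–Schwarz inequality in Eq. (5) therefore gives

$$D\le\frac{\|\xi\|}{\sqrt\varepsilon}+\varepsilon\|u\|\sqrt{1+\Delta/\varepsilon}=O_p(\varepsilon),$$

because $n^{-\alpha}=\varepsilon^{3/2}$ and $n^{-1/2}\le\varepsilon$. Finally,

$$\sum_i\widehat\mu_iF(X_i,Y_i)=\frac1n\sum_ir(X_i)F(X_i,Y_i)+\frac1n\sum_id(X_i)F(X_i,Y_i).$$

As $r\in\mathcal H_{\mathcal X}$ is bounded, the first term is $E[F(Z,W)]+O_p(n^{-1/2})$ by Eq. (1). The second has norm at most $D\sup\|F\|$, by Cauchy–Schwarz. ∎

### 3.2 Convergence of the posterior expectation

*Proof of Theorem 2.* Write $C=C_{WW}$ and $\widehat C=\widehat C_{WW}$, and put

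$$\zeta=\widehat b-\widehat Cg=\sum_i\widehat\mu_i\big(f(X_i)-g(Y_i)\big)\psi(Y_i).$$

Conditioning on $W$ shows that $E[(f(Z)-g(W))\psi(W)]=0$, so Lemma 4 gives $\|\zeta\|=O_p(\varepsilon)$. The same lemma with $F(x,y)=\psi(y)\otimes\psi(y)$ gives $\|\widehat C-C\|=O_p(\varepsilon)$, and hence

$$\|\widehat C^2-C^2\|\le(\|\widehat C\|+\|C\|)\,\|\widehat C-C\|=O_p(\varepsilon).$$

By Eq. (3), $(\widehat C^2+\delta I)(\widehat g-g)=\widehat C\zeta-\delta g$. With $J=(\widehat C^2+\delta I)^{-1}$ and $g=C^2h$, this becomes

$$\widehat g-g=J\widehat C\zeta+\delta J(\widehat C^2-C^2)h-\delta J\widehat C^2h.\tag{6}$$

The operator $\widehat C$ is self-adjoint and of finite rank, and for every real $t$,

$$\frac{|t|}{t^2+\delta}\le\frac1{2\sqrt\delta},\qquad\frac{\delta}{t^2+\delta}\le1,\qquad\frac{t^2}{t^2+\delta}\le1.$$

Thus $\|J\widehat C\|\le1/(2\sqrt\delta)$, $\|\delta J\|\le1$ and $\|J\widehat C^2\|\le1$, whatever the signs of the weights. It follows that

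$$\|\widehat g-g\|\le\frac{\|\zeta\|}{2\sqrt\delta}+\|\widehat C^2-C^2\|\,\|h\|+\delta\|h\|=O_p\Big(\frac{\varepsilon}{\sqrt\delta}+\delta\Big).$$

The RKHS norm controls the supremum norm, so Eq. (4) follows by Proposition 1. The term $\varepsilon/\sqrt\delta$ equals $n^{-14\alpha/27}\le\delta$ in case (i), and $n^{-4\alpha/9}=\delta$ in case (ii). ∎

### 3.3 Gram matrix expression

*Proof of Proposition 1.* Evaluating $(\widehat C_{XX}+\varepsilon_n I)\widehat r=\widehat m_\Pi$ at $X_1,\dots,X_n$ gives $(G_X+n\varepsilon_n I_n)\widehat\mu=\widehat{\mathbf m}_\Pi$.

The matrix $\Lambda G_Y$ has the same eigenvalues as the symmetric matrix $G_Y^{1/2}\Lambda G_Y^{1/2}$. These are real, so $(\Lambda G_Y)^2+\delta I_n$ is invertible. Define $S:\mathcal H_{\mathcal Y}\to\mathbb R^n$ by $Sv=(v(Y_i))_{i=1}^n$. Then

$$G_Y=SS^*,\qquad \widehat C=S^*\Lambda S,\qquad \widehat b=S^*\Lambda\mathbf f_X,\qquad \mathbf k_Y(y)=S\psi(y).$$

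From $(\Lambda G_Y)\Lambda S=\Lambda S\widehat C$ we obtain $R_{X|Y}S=\Lambda S\widehat CJ$. Therefore $\mathbf f_X^TR_{X|Y}\mathbf k_Y(y)=\langle\widehat b,\widehat CJ\psi(y)\rangle=\widehat g(y)$. ∎

### 3.4 Exactness of the original rate

This subsection is not needed for Theorem 2.

*Proof of Proposition 3.* The first two terms of Eq. (6) are $O_p(n^{-14\alpha/27})=o_p(\delta)$. Since $J\widehat C^2=I-\delta J$,

$$\delta^{-1}(\widehat g-g)+h=\delta Jh+o_p(1).$$

For any fixed $v\in\mathcal H_{\mathcal Y}$, writing $h=(h-\widehat Cv)+\widehat Cv$ gives

$$\|\delta Jh\|\le\|h-\widehat Cv\|+\tfrac12\sqrt\delta\,\|v\|=\|h-Cv\|+o_p(1).$$

As $h$ is orthogonal to the null space of the self-adjoint operator $C$, it lies in the closure of $\mathcal R(C)$. Hence $\|h-Cv\|$ can be made arbitrarily small. ∎

## 4 Conclusion

Under the assumptions of [2], the consistency of KBR follows from two identities. Eq. (5) shows that the weights behave as importance weights, and Eq. (6) carries their error through the conditioning step. The argument covers every bounded measurable $f$ satisfying (A3), and shows that the rate $n^{-8\alpha/27}$ is the regularization bias caused by the original choice of $\delta_n$. Optimal rates, and the dependent samples that arise in filtering, are not addressed here.

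## Appendix: Scale of the weights

We show that Theorem 2(i) fails if $\widehat\mu$ is replaced by $n\widehat\mu$, as printed in [2, Eq. (9)].

Let $X$ and $Y$ be independent and uniform on $\{-1,1\}$ and $[0,1]$. Take $\Pi=P_X$, $f(x)=x$, and $k_{\mathcal X}(x,x')=\mathbf 1\{x=x'\}$. With $(e_j)_{j\ge1}$ the standard basis of $\ell^2$, let $k_{\mathcal Y}(y,y')=\langle\Psi(y),\Psi(y')\rangle$, where

$$\Psi(y)=e_j\quad\text{for } y\in I_j=(2^{-j},2^{1-j}],\qquad \Psi(0)=\sum_{j\ge1}e_j/j.$$

Both kernels are bounded and measurable. Since $C_{XX}=I/2$ and $g=0$, (A2) and (A3) hold.

Let $N_x$ be the number of indices with $X_i=x$. Put $c=(1+2\varepsilon_n)^{-1}$ and $\widehat m_\Pi(x)=c(N_x/n+\varepsilon_n)$. Then $\widehat m_\Pi(x)-m_\Pi(x)=c(N_x/n-1/2)$, so (A1) holds with $\alpha=1/2$. Moreover $\widehat r\equiv c$, so the printed weights give $\Lambda=cI_n$. The estimate at $y=0$ is then $\sum_iw_iX_i$, where

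$$w=c^2G_Y(c^2G_Y^2+\delta_nI_n)^{-1}\mathbf k_Y(0)$$

depends only on $Y_1,\dots,Y_n$.

Let $n\ge2$ and $j=\lceil\log_2n\rceil$. Exactly one $Y_i$ lies in $I_j$ with probability $n2^{-j}(1-2^{-j})^{n-1}\ge1/(2e)$. On this event, the $i$-th row of $G_Y$ is almost surely the $i$-th unit vector, so

$$w_i=\frac{c^2}{(c^2+\delta_n)\,j}.$$

Given all other variables, at least one of the two equally likely values of $X_i$ makes the estimate at least $w_i$ in absolute value. The error is therefore at least $(1-o(1))/\log_2n$ with probability at least $1/(4e)$, which rules out every polynomial rate.
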